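\documentclass[oneside,a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\ }
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Optimal financing and dividend distribution with fixed costs in regime-switching diffusion models with concave drift}
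\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a firm that chooses its dividends, its capital injections, its risk exposure, and whether to close when its surplus is exhausted. The surplus is a nondegenerate diffusion whose coefficients depend on its level and on a finite Markov chain. Lump-sum dividends and injections carry fixed as well as proportional costs. We assume that the largest attainable drift is concave, nonnegative at zero, and of slope at most (and eventually below) the discount rate, and that the proportional dividend cost is the same in all regimes. We prove that a band strategy, with at most one trigger and one target for each kind of transaction in each regime, is optimal in two cases. The first allows any number of regimes, with costs that are regime independent or satisfy a supermartingale condition. Capital is then raised only at zero surplus. The second allows two regimes with arbitrary fixed costs and financing costs. It can then be optimal to raise capital early. Brownian examples with three regimes show that band strategies can fail outside these two cases.
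\end{abstract}

\section{Introduction}
Dividend optimization for a diffusion in an unchanging environment is well understood, with or without fixed transaction costs. \cite{SLG1984} obtains optimal barrier strategies for general coefficients. \cite{JS1995} adds a fixed cost per dividend to the Brownian model and shows that the firm should wait for a trigger level and then pay down to a target level. \cite{CCTZ2006} includes reinsurance, and \cite{Paulsen2007,Paulsen2008} treats general diffusions, with fixed costs on capital injections as well in the later paper. The choice between refinancing and closing is studied in \cite{LZ2008} under proportional costs and in \cite{DMRV2011} under fixed costs.

When the environment follows a Markov chain, the structural results concern proportional costs. Regime-dependent barriers or thresholds are shown to be optimal in \cite{SC2011} and \cite{JP2012} for Brownian motion, and in \cite{ZC2013} for general diffusions. \cite{ZY2016}, which is our starting point, proves this with capital injections and capped dividend rates, for a concave drift and a general volatility. For Markov additive processes see \cite{NPY2020}, \cite{MNPY2023} and \cite{Noba2026}. The usual method stops the problem at the first change of regime and shows that a concave terminal value produces a concave value function.

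Fixed costs destroy this concavity. The one-regime arguments do not carry over either, since they rely on the marginal value having a single turning point, and this property is lost in a sum over regimes. \cite{WYW2010} characterizes the value function of a regime-switching compound Poisson model with fixed dividend costs as a viscosity solution. \cite{WXYYZ2026} finds optimal two-barrier strategies when the regime is determined by the surplus itself, so that the state is one-dimensional. In corporate finance, \cite{BCW2013} studies a two-regime model with investment and regime-dependent fixed issuance costs. The boundary conditions of a band policy are imposed and the equations are solved numerically, with the finding that the firm may issue equity before its cash runs out. Random issuance costs are also considered in \cite{AGRS2014} and \cite{RRS2020}. We are not aware of a published theorem that establishes the band structure under exogenous regime switching with fixed costs on both kinds of transaction.

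This paper gives such theorems for the general diffusion model. We add to the model of \cite{ZY2016} lump-sum dividends, fixed costs, a risk control that keeps the volatility positive, and the option to close at zero. Under essentially the drift assumptions of that paper (Condition 1 below), and with a regime-independent proportional dividend cost, we obtain three results.
\begin{enumerate}
\item For any number of regimes, a band strategy with financing only at zero is optimal if the costs satisfy a supermartingale condition (Condition 2). Regime-independent costs always satisfy it (Theorem \ref{main1}).
\item For two regimes, a band strategy is optimal without Condition 2, and at most one regime has a positive financing trigger (Theorem \ref{main2}). This proves the form of policy used in \cite{BCW2013}, in a model without their investment decision.
\item The second result is false for three regimes, and the inequality on fixed dividend costs in Condition 2 cannot be weakened by any constant factor (Theorem \ref{main3}).
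\end{enumerate}

For the first result we show that the value function is $K$-concave in the sense of \cite{Scarf1960}. Our condition on the fixed costs is the continuous-time form of the one in \cite{SethiCheng1997}. The inventory arguments in those papers use additive dynamics and a fixed cost in one direction only. We use instead a three-point maximum principle, in the spirit of \cite{Korevaar1983} and \cite{ALL1997}. Its test functions are affine, so the volatility drops out. Affine test functions are used in \cite{GMRR2026} to prove ordinary concavity with one regime and no fixed costs. For the second result we differentiate the equation at inflection points, as in \cite{ZY2016}, and combine this with a monotonicity property of the larger of the two marginal values.

Section 2 sets out the control problem. Section 3 studies an auxiliary system of variational inequalities, and Section 4 contains the optimality results and the counterexamples. Section 5 concludes. All proofs are in the Appendix.

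\section{Problem Formulation}
Let $\cS$ be a finite set of regimes, let $Q=(q_{ij})_{i,j\in\cS}$ be a transition intensity matrix, and put $q_i=-q_{ii}$. Let $U$ be a compact metric space of risk decisions, such as retention levels or portfolio weights. It may be a single point. The drift $\mu(x,i,u)$ and the volatility $\sigma(x,i,u)$ are continuous on $[0,\infty)\times\cS\times U$. We assume that $\sigma>0$ and that $(|\mu|+\sigma)/(1+x)$ is bounded. The discount rate in regime $i$ is $\delta_i>0$.

Shareholders receive a fraction $k\in(0,1]$ of every dividend. Regular dividends are paid at a rate in $[0,\bar l]$, where $0\le\bar l<\infty$, and have no fixed cost. In regime $i$, a lump-sum dividend of size $\Delta$ yields $k\Delta-K_i$, and an injection of size $\Delta$ costs $\beta_i\Delta+F_i$. Here $K_i\ge0$, $F_i\ge0$ and $\beta_i>k$. At zero surplus the firm may close, at a cost $P\ge0$. Limited liability is the case $P=0$.

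We use the weak formulation. A strategy $\pi=(u,l,C,D,T)$ is defined on a filtered probability space satisfying the usual conditions. The space carries a Brownian motion $W$ and a Markov chain $\xi$ with intensity matrix $Q$, both relative to the filtration. The processes $u_t\in U$ and $l_t\in[0,\bar l]$ are progressively measurable. The cumulative injections $C$ and the cumulative non-regular dividends $D$ are adapted, nondecreasing and c\`adl\`ag, with $C_{0-}=D_{0-}=0$ and no common jumps. The closing time $T\le\infty$ is a stopping time. For $t\le T$ the surplus satisfies
\begin{equation}
X_t=x+\int_0^t\big(\mu(X_s,\xi_s,u_s)-l_s\big)\dif s+\int_0^t\sigma(X_s,\xi_s,u_s)\dif W_s+C_t-D_t .
\end{equation}
Write $\Lambda_t=\int_0^t\delta_{\xi_s}\dif s$ and $e^{-\Lambda_\infty}=0$, and let $I\{\cdot\}$ denote the indicator function. The discounted income and the discounted expenses up to time $t$ are
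\begin{align*}
Y^+_t&=k\int_0^te^{-\Lambda_s}l_s\dif s+k\int_{[0,t]}e^{-\Lambda_s}\dif D_s,\\
Y^-_t&=\int_{[0,t]}e^{-\Lambda_s}\beta_{\xi_s}\dif C_s+\sum_{0\le s\le t}e^{-\Lambda_s}\big(K_{\xi_s}I\{D_s>D_{s-}\}+F_{\xi_s}I\{C_s>C_{s-}\}\big).
\end{align*}
The strategy is \textit{admissible} if (i) $X_t\ge0$ for $t\le T$, and $X_T=0$ on $\{T<\infty\}$; (ii) the continuous part of $D$ grows only in regimes with $K_i=0$, and that of $C$ only in regimes with $F_i=0$; and (iii) $\E[Y_T^-]<\infty$. Let $\Pi$ be the class of admissible strategies. For $X_{0-}=x$ and $\xi_0=i$, the return function and the value function are
\begin{equation}
R_\pi(x,i)=\E_{(x,i)}\big[Y_T^+-Y_T^--Pe^{-\Lambda_T}\big],\qquad V_i(x)=\sup_{\pi\in\Pi}R_\pi(x,i).
\end{equation}
A feedback strategy is called \textit{optimal} if it attains the supremum for every $(x,i)$. The problem of \cite{ZY2016} corresponds formally to a one-point set $U$, $F_i=0$ and $K_i=P=\infty$.

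\section{An Auxiliary Problem}\label{sec3}
We work with all regimes at once, through a system of variational inequalities. Define
\[
m_i(x)=\max_{u\in U}\mu(x,i,u),\qquad H_i(x,p)=\max_{u\in U}\{\mu(x,i,u)p\}+\bar l(k-p)^+ .
\]
Thus $H_i(x,p)=m_i(x)p+\bar l(k-p)^+$ for $p\ge0$, and $H_i(x,p)=m_i(x)p$ for $p\ge k$. Define the operators
\begin{align*}
\cA_ig(x)&=\max_{u\in U}\Big\{\tfrac12\sigma^2(x,i,u)g''(x)+\mu(x,i,u)g'(x)\Big\}+\bar l\,(k-g'(x))^+,\\
\cM_ig(x)&=\sup_{0\le y\le x}\{g(y)+k(x-y)-K_i\},\\
\cN_ig(x)&=\sup_{y\ge x}\{g(y)-\beta_i(y-x)-F_i\}.
\end{align*}
A point $y$ attaining one of these suprema is called a \textit{target} of $x$. With a family of functions $v=(v_i)_{i\in\cS}$ we associate
\begin{equation}
\Theta_i(x)=(\delta_i+q_i)v_i(x)-\sum_{j\ne i}q_{ij}v_j(x),\qquad \Gamma_i(x)=\Theta_i(x)-H_i(x,v_i'(x)).
\end{equation}

\begin{Definition}
The family $v$ is a supersolution if each $v_i$ has a Lipschitz continuous derivative on $[0,\infty)$, equal to $k$ for all large $x$, and
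\[
\cA_iv_i\le\Theta_i\ \mbox{ a.e.},\qquad v_i\ge\cM_iv_i,\qquad v_i\ge\cN_iv_i,\qquad v_i(0)\ge-P .
\]
\end{Definition}

\begin{Lemma}\label{upper}
Every supersolution satisfies $v_i\ge V_i$ for all $i\in\cS$.
\end{Lemma}

We next introduce the strategies whose optimality is in question.

\begin{Definition}\label{banddef}
A system of band levels consists of a set $\cR\subset\cS$ of rescue regimes and finite numbers
\[
0\le s_i\le S_i<a_i\le b_i\quad(i\in\cR),\qquad 0=s_i\le a_i\le b_i\quad(i\notin\cR),
\]
with $a_i<b_i$ if $K_i>0$, and $s_i<S_i$ if $i\in\cR$ and $F_i>0$. A band strategy with these levels acts as follows while the regime is $i$.

(i) A surplus at or above $b_i$ is paid down to $a_i$. If $a_i=b_i$, this means that the excess is paid and the surplus is reflected at $b_i$.

(ii) If $i\in\cR$, a surplus at or below $s_i$ is raised to $S_i$, with reflection if $s_i=S_i$. If $i\notin\cR$, no capital is injected and the firm closes as soon as the surplus is $0$.

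(iii) The controls $u_t$ and $l_t$ are Borel functions of $(X_t,\xi_t)$.
\end{Definition}

We say that a supersolution has \textit{band form} if, for some system of band levels,
\begin{align}
&\cA_iv_i=\Theta_i\ \mbox{ on }(s_i,b_i),\label{B1}\\
&v_i(x)=v_i(a_i)+k(x-a_i)-K_i\ \mbox{ for }x\ge b_i,\label{B2}\\
&v_i(x)=v_i(S_i)-\beta_i(S_i-x)-F_i\ \mbox{ for }x\le s_i,\ i\in\cR,\label{B3}\\
&v_i'(S_i)=\beta_i\mbox{ and }v_i'(a_i)=k\ \mbox{ for }i\in\cR,\qquad v_i(0)=-P\ \mbox{ for }i\notin\cR.\label{B4}
\end{align}

\begin{Lemma}\label{verif}
Every band strategy is admissible. If a supersolution $v$ has band form, then $v=V$. The band strategy with the corresponding levels is then optimal, provided that on $(s_i,b_i)$ the control $u$ attains the maximum in $\cA_iv_i$ and $l$ maximizes $l(k-v_i')$. Such Borel controls exist.
\end{Lemma}

It remains to find a supersolution of band form. We use two conditions.

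\medskip
\noindent\textbf{Condition 1}: For every $i\in\cS$, the function $m_i$ is concave, $m_i(0)\ge0$, $m_i'(0+)\le\delta_i$, and $m_i$ is not an affine function of slope $\delta_i$.

\medskip
\noindent\textbf{Condition 2}: For every $i\in\cS$,
\begin{align}
&(\delta_i+q_i)K_i\ge\sum_{j\ne i}q_{ij}K_j,\label{cK}\\
&(\delta_i+q_i)F_i\ge\sum_{j\ne i}q_{ij}F_j,\qquad \big(\delta_i+q_i-m_i'(0+)\big)\beta_i\ge\sum_{j\ne i}q_{ij}\beta_j.\label{cF}
\end{align}

When $U$ is a point, the first three requirements in Condition 1 are those of \cite{ZY2016}. The fourth ensures that $\delta_ix-m_i(x)\to\infty$. Condition 1 gives $m_i(x)\le m_i(0)+\delta_ix$, so the family $\psi_i(x)=kx+A$, with $A=k\max_j m_j(0)/\delta_j$, is a supersolution. Hence
\begin{equation}\label{bound}
V_i(x)\le kx+A .
\end{equation}
Condition 2 says that the discounted fixed costs are supermartingales, and that so is the discounted unit price of capital when it is compounded at the rate $m_i'(0+)$. Under Condition 1 it holds whenever $K_i$, $F_i$ and $\beta_i$ do not depend on $i$.

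For $\eps\in(0,1]$, the \textit{auxiliary problem} is obtained by adding $\eps$ to every $\delta_i$, $K_i$ and $F_i$. In the rest of this section these symbols, and all objects built from them, refer to the auxiliary problem. Conditions 1 and 2 are still imposed on the original data. In the auxiliary problem all fixed costs are positive, Condition 1 gives $m_i'(0+)<\delta_i$, and each inequality in Condition 2 that held originally holds strictly. The dividend set and the financing set of a supersolution are the closed sets
\[
\cD_i=\{x\ge0:v_i(x)=\cM_iv_i(x)\},\qquad \cC_i=\{x\ge0:v_i(x)=\cN_iv_i(x)\}.
\]

\begin{Definition}
A solution of the auxiliary problem is a supersolution such that, for every $i$, (i) on $(0,\infty)\setminus(\cC_i\cup\cD_i)$ the function $v_i$ is twice continuously differentiable and $\cA_iv_i=\Theta_i$; (ii) $v_i(0)=-P$ or $0\in\cC_i$; and (iii) $\cD_i$ contains all large $x$.
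\end{Definition}

\begin{Lemma}\label{exist}
Suppose Condition 1 holds. There is $L<\infty$ such that for each $\eps\in(0,1]$ the auxiliary problem has a solution with $[L,\infty)\subset\cD_i$ and $v_i'=k$ on $[L,\infty)$ for all $i$. On $[0,L]$, the functions $v_i$, $v_i'$ and $v_i''$ are essentially bounded uniformly in $\eps$.
\end{Lemma}

In the next four statements $v$ is a solution of the auxiliary problem.

\begin{Lemma}\label{local}
Suppose Condition 1 holds, and let $i\in\cS$.

(i) If $v_i$ minus an affine function has a local minimum at $x>0$, then $\Gamma_i(x)\ge0$. If it has a local maximum at a point $x>0$ outside $\cC_i\cup\cD_i$, then $\Gamma_i(x)\le0$.

(ii) Let $x>0$. Then $v_i'(x)=k$ if $x\in\cD_i$ and $v_i'(x)=\beta_i$ if $x\in\cC_i$, and in both cases $\Gamma_i(x)\ge0$. If $0\in\cC_i$, then $v_i'(0)\ge\beta_i$.

(iii) The derivative $v_i'$ is strictly decreasing on intervals where $\Gamma_i<0$ and nondecreasing on intervals where $\Gamma_i\ge0$. Moreover $v_i''\le0$ a.e.\ on $\{\Gamma_i\le0\}$.

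(iv) The function $v_i$ is nondecreasing.

(v) At a zero $x$ of $\Gamma_i$, its one-sided derivatives (only the right one if $x=0$) are
\[
\Gamma_i'(x\pm)=\big(\delta_i+q_i-m_i'(x\pm)\big)v_i'(x)-\sum_{j\ne i}q_{ij}v_j'(x).
\]
\end{Lemma}

The next lemma excludes financing at a positive surplus. Its second assertion controls the boundary in the maximum principle, and this is what allows fixed costs in both directions.

\begin{Lemma}\label{noearly}
Suppose Condition 1 holds and \eqref{cF} holds for the regime $i$. Then $\cC_i\subset\{0\}$. If $0\in\cC_i$, then $\Theta_i(0)\le\beta_im_i(0)$.
\end{Lemma}

For $K\ge0$, we call a function $g$ on $[0,\infty)$ \textit{$K$-concave} if
\begin{equation}\label{Kconc}
g(\lambda x+(1-\lambda)z)\ge\lambda\big(g(x)-K\big)+(1-\lambda)g(z)\quad\mbox{for }0\le x\le z,\ 0\le\lambda\le1.
\end{equation}
This is the notion of \cite{Scarf1960}, oriented for transactions that move the state downward.

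\begin{Theorem}\label{auxN}
Suppose Conditions 1 and 2 hold. Then each $v_i$ is $K_i$-concave, and $v$ has band form with $s_i=0$ and $\cD_i=[b_i,\infty)$ for all $i$.
\end{Theorem}

\begin{Theorem}\label{aux2}
Suppose Condition 1 holds and $\cS=\{1,2\}$. Then $v$ has band form with $\min(s_1,s_2)=0$ and $\cD_i=[b_i,\infty)$. Moreover $v_i'>k$ on $[0,a_i)$ and $v_i'\le k$ on $[a_i,\infty)$.
\end{Theorem}

\section{The Optimality Results}\label{sec4}
We return to the original data, in which fixed costs may vanish. Letting $\eps$ tend to $0$ gives the two main theorems.

\begin{Theorem}\label{main1}
Suppose Conditions 1 and 2 hold. Then $V$ is a supersolution of band form, each $V_i$ is $K_i$-concave, and a band strategy with $s_i=0$ for all $i\in\cS$ is optimal. Its levels can be chosen with $a_i=b_i$ if $K_i=0$, and with $S_i=0$ if $i\in\cR$ and $F_i=0$.
\end{Theorem}

The alternative of \cite{LZ2008} between refinancing and closing is now decided regime by regime.

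\begin{Corollary}\label{crit}
Suppose Condition 1 holds and $(K_i,F_i,\beta_i)=(K,F,\beta)$ for all $i$. Fix all data other than $F$. There are numbers $F_i^*\in[0,\infty)$ such that the optimal band strategy can be chosen with $i\in\cR$ whenever $F<F_i^*$ and $i\notin\cR$ whenever $F>F_i^*$.
\end{Corollary}

With two regimes, Condition 2 can be dropped.

\begin{Theorem}\label{main2}
Suppose Condition 1 holds and $\cS=\{1,2\}$. For arbitrary $K_i\ge0$, $F_i\ge0$ and $\beta_i>k$, the value function is a supersolution of band form and a band strategy is optimal. It can be chosen so that

(i) $\min(s_1,s_2)=0$, and $s_i=0$ in each regime for which \eqref{cF} holds;

(ii) regular dividends are paid at the rate $\bar l\,I\{X_t\ge a_{\xi_t}\}$;

(iii) $a_i=b_i$ if $K_i=0$, and $s_i=S_i$ if $i\in\cR$ and $F_i=0$.
\end{Theorem}

The last theorem shows that early financing does occur, and that Theorems \ref{main1} and \ref{main2} cannot be merged. By a \textit{Brownian model} we mean one in which $U$ is a point, $\bar l=P=0$, $k=\delta_i=1$, $\beta_i=\beta$ for all $i$, and each regime has a constant volatility and a constant nonnegative drift. Every Brownian model satisfies Condition 1. The chains in our examples have absorbing regimes.

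\begin{Theorem}\label{main3}
(i) There is a Brownian model with two regimes and no fixed dividend costs in which the strategy of Theorem \ref{main2} has $s_i>0$ in one regime.

(ii) There is a Brownian model with three regimes and no fixed dividend costs in which no band strategy is optimal.

(iii) For every $\theta\in(0,1)$ there is a Brownian model with three regimes in which no band strategy is optimal, although \eqref{cF} holds and $(\delta_i+q_i)K_i\ge\theta\sum_{j\ne i}q_{ij}K_j$ for all $i$.
\end{Theorem}

\section{Conclusion}
Under Condition 1, with positive volatility and a common proportional dividend cost, the trigger-and-target rules of the one-regime theory remain optimal under regime switching in two situations: when the costs satisfy Condition 2, and when there are only two regimes. In the first the firm raises capital only at zero surplus, and in the second it may do so earlier. Neither result depends on the shape of the volatility. With three regimes and unrestricted costs, band strategies can be suboptimal even for Brownian motion. The results determine the form of an optimal strategy. They do not give the levels in closed form or assert that they are unique.

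\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{APPENDIX}
\subsection*{A.1 \ Proofs for Section \ref{sec3}}
Define
\[
G_i(x,p,\theta)=\min_{u\in U}\frac{2\big(\theta-\bar l(k-p)^+-\mu(x,i,u)p\big)}{\sigma^2(x,i,u)} .
\]
The inequality $\cA_ig(x)\le\theta$ is equivalent to $g''(x)\le G_i(x,g'(x),\theta)$, and the same is true for equality. The function $G_i$ is continuous, is increasing in $\theta$, and has the sign of $\theta-H_i(x,p)$. For $x$ in a compact set it is Lipschitz in $(p,\theta)$, and $|G_i|$ is at most a constant times $|\theta-H_i(x,p)|$. Integrating in $x$ shows that inequalities and equations of this type pass to limits in $C^1$ with uniformly convergent right-hand sides.

\pf{Lemma \ref{upper}}
Let $\pi\in\Pi$ and put $Z_t=e^{-\Lambda_t}v_{\xi_t}(X_t)+Y_t^+-Y_t^-$. It\^o's formula holds for functions with an absolutely continuous derivative \citep[Chapter IV, Theorem 71]{Protter2005}. As $\sigma>0$, the occupation formula shows that before $T$ the surplus spends zero time in any Lebesgue null set. Apply It\^o's formula between changes of regime and compensate the jumps of $\xi$. A transaction made at a change of regime is counted in the new regime. This gives
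\begin{equation}\label{ito}
Z_{t\wedge T}=v_i(x)+M_t-B_t,
\end{equation}
where $M$ is a local martingale with $M_0=0$, and $B$ collects three kinds of terms.
\begin{itemize}
\item The time integral has the discounted integrand $\Theta_j-\frac12\sigma^2v_j''-\mu v_j'-l(k-v_j')$ in regime $j$. This is nonnegative because $\cA_jv_j\le\Theta_j$.
\item The jumps of $D$ and $C$ contribute nonnegative amounts because $v_j\ge\cM_jv_j$ and $v_j\ge\cN_jv_j$.
\item The continuous parts of $D$ and $C$ have the discounted integrands $v_j'-k$ and $\beta_j-v_j'$. They act only when $K_j=0$ and $F_j=0$, respectively, and the same two inequalities then give $v_j'\ge k$ and $v_j'\le\beta_j$.
\end{itemize}
Hence $B\ge0$. Since $v$ is bounded below and $Y_T^-$ is integrable, $M$ is bounded below by an integrable random variable and is a supermartingale. So $\E[Z_{t\wedge T}]\le v_i(x)$. Finally $\liminf_{t\to\infty}Z_{t\wedge T}\ge Y_T^+-Y_T^--Pe^{-\Lambda_T}$, and Fatou's lemma gives $R_\pi(x,i)\le v_i(x)$. \done

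\pf{Lemma \ref{verif}}
Call a change of regime or a lump-sum transaction an event. Between events, the surplus under a band strategy is a diffusion in $[s_i,b_i]$, stopped or reflected at each end. Its coefficients are bounded and Borel, and its volatility is bounded away from zero. Such a process is obtained from stopped or reflected Brownian motion by a time change and a Girsanov transformation. We concatenate these pieces, using independent holding times for the regimes. Let $\zeta_n$ be the time of the $n$th event.

Choose $z_i\in(S_i,a_i)$ for $i\in\cR$ and $z_i=-1$ otherwise, and put $\chi_i(x)=(x-z_i)^2$. There is $c>0$ such that every transaction, including reflection, lowers $\chi_i(X)$ by at least $c$ times its size. After time $0$ the surplus stays in $[0,\max_jb_j]$. It\^o's formula for $e^{-\Lambda_t}\chi_{\xi_t}(X_t)$ therefore gives
\[
\sup_n\E\Big[\int_{[0,\zeta_n\wedge T]}e^{-\Lambda_t}\dif(C_t+D_t)\Big]<\infty .
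\]
Consider a lump sum that carries a fixed cost, or that occurs neither at time $0$ nor at a change of regime. Its size is at least the smallest positive number among the $b_i-a_i$ and $S_i-s_i$. Hence the events do not accumulate, and $Y_T^+$ and $Y_T^-$ are integrable. The strategy is admissible.

Now let $v$ have band form. By \eqref{B1}, $v_i''$ is continuous on $(s_i,b_i)$, so a Borel maximizer $u$ exists by compactness of $U$. We may take $l=\bar l\,I\{v_i'<k\}$. For maximizing controls, \eqref{B1}--\eqref{B4} give $B=0$ in \eqref{ito}, and $v_{\xi_T}(X_T)=-P$ on $\{T<\infty\}$. The surplus is bounded, so $M$ is a martingale. Dominated convergence gives $R_\pi(x,i)=v_i(x)$, and Lemma \ref{upper} completes the proof. \done

\medskip
In the rest of this subsection $\delta_i$, $K_i$ and $F_i$ are the data of the auxiliary problem.

\pf{Lemma \ref{exist}}
We use monotone iteration and penalization, as in \cite{BL1984}. We first work on $[0,L]$, with the supremum in $\cN_i$ restricted to $y\le L$. The number $L$ is chosen in Step 4.

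\textit{Step 1: a boundary value problem.} Let $\rho>0$ and $f\in C[0,L]$. The equation $\cA_ig-\rho g+f=0$ reads $g''=G_i(x,g',\rho g-f)$. Its initial value problem is solvable on $[0,L]$, continuously in $g'(0)$. The difference $d$ of two solutions with the same value at $0$ satisfies $d''=\alpha_1d'+\alpha_0d$, where $|\alpha_1|\le c$ and $0\le\alpha_0\le c$ for a constant $c$. If $d'(0)>0$, it follows that $d'(x)\ge d'(0)e^{-cx}$. Hence $g(L)$ takes each real value exactly once as $g'(0)$ varies, and the Dirichlet problem has a unique $C^2$ solution.

Comparison also holds. If $g,\hat g\in C^2[0,L]$ satisfy $\cA_ig-\rho g\ge\cA_i\hat g-\rho\hat g$, and $g\le\hat g$ at both ends, then $g\le\hat g$, because $g-\hat g$ cannot have a positive interior maximum. We will also use the following consequence of the mean value theorem and Gronwall's inequality:
\begin{equation}\label{gron}
\mbox{if $|g|\le c$ and $|g''|\le c(1+|g'|)$, then $|g'|$ and $|g''|$ are bounded in terms of $c$ and $L$.}
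\end{equation}

\textit{Step 2: the penalized system.} Fix $n\ge1$. For a family $f$ of continuous functions, let $g=\cT f$ solve
\begin{gather*}
\cA_ig_i-(\delta_i+q_i+n)g_i+\sum_{j\ne i}q_{ij}f_j+n\max(f_i,\cM_if_i,\cN_if_i)=0,\\
g_i(0)=\max(-P,\cN_if_i(0)),\qquad g_i(L)=\cM_if_i(L).
\end{gather*}
By comparison, $\cT$ preserves order and $\cT\psi\le\psi$, where $\psi_i(x)=kx+A$ with $A$ computed from the original data.

Put $\varphi_i(x)=\kappa_1e^{-\gamma x}-\kappa_2$. Choose $\gamma>0$ with $\frac12\sigma^2\gamma\ge\mu$ on $[0,L]\times\cS\times U$, then $\kappa_1>0$ with $\varphi_i(L)\le\varphi_i(0)-K_i$ for all $i$, and then $\kappa_2$ with $\varphi_i(0)\le-P$. These choices can be made independently of $\eps$. We have $\cA_i\varphi_i\ge0\ge\delta_i\varphi_i$ and $\varphi\le\psi$, and comparison gives $\cT\varphi\ge\varphi$.

The iterates $\cT^m\psi$ thus decrease and stay above $\varphi$. By \eqref{gron} they converge in $C^1$. The limit $v^n$ is a fixed point of $\cT$ with $\varphi\le v^n\le\psi$. Omitting the index $n$, it is a $C^2$ solution of
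\begin{gather}
\cA_iv_i=\Theta_i-nJ_i,\qquad J_i=\big(\max(\cM_iv_i,\cN_iv_i)-v_i\big)^+,\label{pen}\\
v_i(0)=\max(-P,\cN_iv_i(0)),\qquad v_i(L)=\cM_iv_i(L).\label{bc}
\end{gather}

\textit{Step 3: removing the penalty.} By \eqref{bc}, $J_i(0)=J_i(L)=0$. Suppose $J_i$ has a positive maximum at $x\in(0,L)$. Then $J_i(x)=v_i(y)+p(x-y)-\kappa-v_i(x)$, where either $(p,\kappa)=(k,K_i)$ and $y<x$, or $(p,\kappa)=(\beta_i,F_i)$ and $y>x$. The same $y$ is available to points $t$ near $x$, so $v_i(t)-pt$ has a local minimum at $x$. Hence $\cA_iv_i(x)\ge H_i(x,p)$ and
\[
nJ_i(x)\le\Theta_i(x)-H_i(x,p).
\]
The right-hand side is bounded uniformly in $n$ and $\eps$. By \eqref{pen} and \eqref{gron}, so is the $C^2$ norm of $v^n$.

A subsequence therefore converges in $C^1$ to a family $v$ with Lipschitz derivatives and the asserted uniform bounds. The limit satisfies \eqref{bc}, $v_i\ge\max(\cM_iv_i,\cN_iv_i)$, and $\cA_iv_i\le\Theta_i$ a.e. Near an interior point outside $\cC_i\cup\cD_i$ the penalty vanishes for large $n$, so $v_i$ is $C^2$ there and $\cA_iv_i=\Theta_i$. At an interior point of $\cC_i$, keeping the target fixed shows that $v_i(t)-\beta_it$ has a local minimum, so $v_i'=\beta_i$ there.

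\textit{Step 4: the choice of $L$.} Put $w_i(x)=v_i(x)-kx$. Since $v_i\ge\cM_iv_i$, we have $-P-K_i\le w_i\le A$. Thus $|w_i|\le c_0$ and
\[
\Theta_i(x)-km_i(x)\ge k\big(\delta_ix-m_i(x)\big)-c_1,
\]
with positive constants $c_0,c_1$ independent of $L$ and $\eps$. For $r\ge1$ let $\chi(x)=3c_0(x-2r)^2/r^2$. By the linear growth of $\mu$ and $\sigma$, there is $c_2$ independent of $r$ such that
\[
\tfrac12\sigma^2\chi''+(|\mu|+\bar l)|\chi'|\le c_2\quad\mbox{on }[r,3r].
\]
Choose $r$, independently of $\eps$, so that for all $i$ we have $6c_0/r<\beta_i-k$ and $k(\delta_ix-m_i(x))>c_1+c_2$ for $x\ge r$. Set $L=3r$.

Suppose $w_i-\chi$ or $w_i$ has a local maximum at $x\in[r,L)$. We claim that $x\in\cD_i$. Indeed $v_i'(x)\le k+6c_0/r<\beta_i$, so $x\notin\cC_i$. If also $x\notin\cD_i$, then $\Theta_i(x)=\cA_iv_i(x)\le km_i(x)+c_2$, contrary to the choice of $r$.

The maximum of $w_i-\chi$ over $[r,3r]$ is attained at an interior point $x_0$, so $x_0\in\cD_i$. Let $w^*=\max_{[0,L]}w_i$. As $K_i>0$, a maximizer of $w_i$ is not in $\cD_i$. It therefore differs from $L$, and by the claim it lies in $[0,r)$. Consequently $w_i\ge w^*-K_i$ on $[r,L]$, with equality exactly on $\cD_i$. Equality holds at $x_0$ and at $L$. It then holds on all of $[x_0,L]$, since otherwise $w_i$ would have a local maximum there outside $\cD_i$.

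Extend each $w_i$ as a constant to $[L,\infty)$. The extended $v_i$ has a Lipschitz derivative, $[L,\infty)\subset\cD_i$, and $\cA_iv_i=km_i\le\Theta_i$ on $[L,\infty)$. Since $\beta_i>k$, the extension leaves $\cN_iv_i$ unchanged on $[0,L]$, and $\cN_iv_i=v_i-F_i$ beyond $L$. So $v$ is a solution. \done

\pf{Lemma \ref{local}}
(i) If $\Gamma_i(x)<0$, then $v_i''\le G_i(\cdot,v_i',\Theta_i)<0$ a.e.\ near $x$. So $v_i$ is strictly concave there, which excludes a local minimum. At a local maximum outside $\cC_i\cup\cD_i$ we have $v_i''(x)\le0$, and $v_i''(x)$ has the sign of $\Gamma_i(x)$.

(ii) A point $x\in\cD_i$ has a target $y<x$, because $K_i>0$. For $t\ge y$ we have $v_i(t)\ge v_i(y)+k(t-y)-K_i$, with equality at $t=x$. Hence $v_i'(x)=k$, and (i) applies. The argument for $\cC_i$ is the same. At $x=0$ it gives the one-sided inequality.

(iii) By (ii), $v_i''=0$ a.e.\ on $\cC_i\cup\cD_i$, and no positive point of this set has $\Gamma_i<0$. Elsewhere $v_i''$ has the sign of $\Gamma_i$. The assertions follow.

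(iv) We first show that $v\ge-P$. The minimum of $v_i(x)$ over all $(x,i)$ is attained. If it is below $-P$, it is attained at some $x>0$. Then (i) gives $\Theta_i(x)\ge H_i(x,0)=\bar lk\ge0$, while minimality gives $\Theta_i(x)\le\delta_iv_i(x)<0$. This is a contradiction.

Next let $\eta$ be the maximum of $v_i(x)-v_i(z)$ over all $i$ and $0\le x\le z$. It is attained, because each $v_i$ is eventually increasing. Suppose $\eta>0$, and let $(i,x,z)$ attain it. If $x=0$, then $v_i(0)>v_i(z)\ge-P$, so $0\in\cC_i$, with a target $y$ satisfying $v_i(y)>v_i(0)$. The case $y\le z$ contradicts maximality. The case $y>z$ gives $v_i(z)\ge\cN_iv_i(z)\ge v_i(0)+\beta_iz$, which contradicts $\eta>0$. So $x>0$.

Now $v_i$ has a local maximum at $x$ and a local minimum at $z$. As $v_i'(x)=0$, part (ii) gives $x\notin\cC_i\cup\cD_i$. By (i), $\Theta_i(x)\le\bar lk\le\Theta_i(z)$. But the definition of $\eta$ gives $\Theta_i(x)-\Theta_i(z)\ge\delta_i\eta>0$. Hence $\eta=0$.

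(v) Near $x$, $|v_i''|$ is a.e.\ at most a constant times $|\Gamma_i|$. Since $\Gamma_i$ is continuous and vanishes at $x$, we get $v_i'(x+t)=v_i'(x)+o(t)$. By (iv), $H_i(\cdot,v_i')=m_iv_i'+\bar l(k-v_i')^+$. Taking one-sided derivatives gives the formula. \done

\pf{Lemma \ref{noearly}}
Let $x\in\cC_i$ have the target $y=x+\Delta$, where $\Delta>0$. Then $y$ maximizes $v_i(t)-\beta_it$ over $t\ge x$. So $y\notin\cC_i$ and $v_i'(y)=\beta_i$, whence also $y\notin\cD_i$. Lemma \ref{local}(i) gives $\Theta_i(y)\le\beta_im_i(y)$.

For every $j$ we have $v_j(y)-v_j(x)\le\beta_j\Delta+F_j$, with equality for $j=i$. The strict form of \eqref{cF} and the concavity of $m_i$ give
\begin{align*}
\Theta_i(y)-\Theta_i(x)&\ge(\delta_i+q_i)(\beta_i\Delta+F_i)-\sum_{j\ne i}q_{ij}(\beta_j\Delta+F_j)\\
&>\beta_im_i'(0+)\Delta\ge\beta_i\big(m_i(y)-m_i(x)\big).
\end{align*}
Therefore $\Theta_i(x)<\beta_im_i(x)$. For $x>0$ this contradicts Lemma \ref{local}(ii). For $x=0$ it proves the second assertion. \done

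\pf{Theorem \ref{auxN}}
Fix any $L'>0$ that belongs to every $\cD_j$. For $0\le x\le z\le L'$ and $0\le\lambda\le1$ put
\[
\Phi_j(x,z,\lambda)=\lambda\big(v_j(x)-K_j\big)+(1-\lambda)v_j(z)-v_j\big(\lambda x+(1-\lambda)z\big).
\]
Since $L'$ may be arbitrarily large, $K_j$-concavity follows if the maximum $\eta$ of $\Phi$ over all four variables is nonpositive. Suppose that $\eta>0$ is attained at $(i,x,z,\lambda)$. Then $x<z$ and $0<\lambda<1$.

Let $y=\lambda x+(1-\lambda)z$, and let $\ell$ be the affine function with $\ell(x)=v_i(x)-K_i$ and $\ell(z)=v_i(z)$. Its slope $p$ is at least $k$, because $v_i(z)\ge\cM_iv_i(z)$. We have $\ell(y)-v_i(y)=\eta$. Move one of the points $x,y,z$ while keeping the other two fixed. Maximality then gives $v_i\ge\ell-\eta$ on $[x,z]$, $v_i\le\ell$ on $[y,L']$, and $v_i-K_i\le\ell$ on $[0,y)$. In summary,
\begin{align}
&v_i\ge\ell-\eta\ \mbox{ on }[x,z],&&\mbox{with equality at }y,\label{ty}\\
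&v_i\le\ell\ \mbox{ on }[y,L'],&&\mbox{with equality at }z,\label{tz}\\
&v_i\le\ell+K_i\ \mbox{ on }[0,L'],&&\mbox{with equality at }x.\label{tx}
\end{align}
We claim that
\begin{equation}\label{three}
\Theta_i(y)\ge pm_i(y),\qquad\Theta_i(z)\le pm_i(z),\qquad\Theta_i(x)\le pm_i(x).
\end{equation}
The first inequality follows from \eqref{ty} and Lemma \ref{local}(i), since $p\ge k$.

\textit{The point $z$.} Suppose $z\in\cD_i$, with target $a<z$. By \eqref{tx},
\[
\ell(z)=v_i(a)+k(z-a)-K_i\le\ell(a)+k(z-a).
\]
As $p\ge k$, this forces $p=k$ and $v_i(a)=\ell(a)+K_i$. Then $a<y$ by \eqref{tz}. Hence $v_i(y)\ge v_i(a)+k(y-a)-K_i=\ell(y)$, contrary to $\eta>0$. So $z\notin\cD_i$, and in particular $z<L'$. Also $z\notin\cC_i$ by Lemma \ref{noearly}. The second inequality in \eqref{three} now follows from \eqref{tz} and Lemma \ref{local}(i).

\textit{The point $x$, when $x>0$.} By \eqref{tx}, $v_i'(x)=p$. If $x\in\cD_i$, with target $a$, then $p=k$ and
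\[
v_i(a)=v_i(x)-k(x-a)+K_i=\ell(a)+2K_i,
\]
contrary to \eqref{tx}. Again $x\notin\cC_i$ by Lemma \ref{noearly}, and Lemma \ref{local}(i) gives the third inequality.

\textit{The point $x$, when $x=0$.} If $v_i(0)=-P$, then $\Theta_i(0)\le-\delta_iP\le0\le pm_i(0)$. Otherwise $0\in\cC_i$, and $p\ge v_i'(0)\ge\beta_i$ by \eqref{tx} and Lemma \ref{local}(ii). Lemma \ref{noearly} then gives $\Theta_i(0)\le\beta_im_i(0)\le pm_i(0)$. This proves \eqref{three}.

By \eqref{three} and the concavity of $m_i$,
\begin{align*}
0&\ge\lambda\Theta_i(x)+(1-\lambda)\Theta_i(z)-\Theta_i(y)\\
&=(\delta_i+q_i)(\eta+\lambda K_i)-\sum_{j\ne i}q_{ij}\big(\Phi_j(x,z,\lambda)+\lambda K_j\big)\\
&\ge\delta_i\eta+\lambda\Big((\delta_i+q_i)K_i-\sum_{j\ne i}q_{ij}K_j\Big).
\end{align*}
The last expression is positive by \eqref{cK}. This contradiction shows that every $v_i$ is $K_i$-concave.

\textit{The band form.} Let $w_i(x)=v_i(x)-kx$, let $b_i=\min\cD_i$, and let $a_i<b_i$ be a target of $b_i$. Then $w_i(b_i)=w_i(a_i)-K_i$. For $z>b_i$, inequality \eqref{Kconc} at the points $a_i<b_i<z$ gives $w_i(z)\le w_i(b_i)$. The reverse inequality follows from $v_i\ge\cM_iv_i$. Hence \eqref{B2} holds and $\cD_i=[b_i,\infty)$. Applying $v_i\ge\cM_iv_i$ at large points also shows that $a_i$ is a global maximizer of $w_i$.

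Since $\cC_i\subset\{0\}$, equation \eqref{B1} holds with $s_i=0$. Put $\cR=\{i:0\in\cC_i\}$, so that $v_i(0)=-P$ for $i\notin\cR$. For $i\in\cR$, let $S_i>0$ be a target of $0$. It is a global maximizer of $w_i(x)-(\beta_i-k)x$, so $S_i\le a_i$. Both maximizers are then positive, which gives $v_i'(S_i)=\beta_i$ and $v_i'(a_i)=k$, and therefore $S_i<a_i$. Thus \eqref{B3} and \eqref{B4} hold. \done

\pf{Theorem \ref{aux2}}
\textit{Step 1: the larger marginal value.} Put $h=\max(v_1',v_2')$. We show that
\begin{equation}\label{hdec}
h(x)>h(y)\quad\mbox{whenever }0\le x<y\mbox{ and }h(y)>k .
\end{equation}
Suppose $h(x)\le h(y)$. Since $h$ is eventually equal to $k$, it has a largest maximizer $z$ on $[x,\infty)$, and $z>x$. Choose $i$ with $v_i'(z)=h(z)$. Then $v_i'$ has a local maximum at $z$ and is strictly smaller to the right of $z$. Lemma \ref{local}(iii) excludes both $\Gamma_i(z)<0$ and $\Gamma_i(z)>0$. So $\Gamma_i(z)=0$, and Lemma \ref{local}(v) gives
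\[
\Gamma_i'(z+)\ge\big(\delta_i-m_i'(z+)\big)h(z)>0 .
\]
Then $\Gamma_i>0$ just to the right of $z$, and $v_i'$ is nondecreasing there. This contradiction proves \eqref{hdec}.

\textit{Step 2: where the marginal value can rise.} We show that
\begin{equation}\label{rise}
\Gamma_i(x_0)>0\mbox{ and }v_i'(x_0)>k\quad\mbox{imply}\quad\Gamma_i>0\mbox{ on }[0,x_0].
\end{equation}
Otherwise $\Gamma_i$ has a last zero $x_1$ in $[0,x_0)$. It also has a first zero $x_2>x_0$, for without one $v_i'$ would stay at or above $v_i'(x_0)>k$. We have $\Gamma_i>0$ on $(x_1,x_2)$. Hence $\Gamma_i'(x_1+)\ge0\ge\Gamma_i'(x_2-)$, $0\le v_i'(x_1)\le v_i'(x_2)$ and $v_i'(x_2)>k$. Let $j$ be the other regime. Lemma \ref{local}(v) and the concavity of $m_i$ give
\begin{align*}
q_iv_j'(x_1)&\le\big(\delta_i+q_i-m_i'(x_1+)\big)v_i'(x_1)\\
&\le\big(\delta_i+q_i-m_i'(x_2-)\big)v_i'(x_2)\le q_iv_j'(x_2).
\end{align*}
The third of these four quantities is positive, so $q_i>0$ and $v_j'(x_1)\le v_j'(x_2)$. As there are only two regimes, it follows that $h(x_1)\le h(x_2)$. This contradicts \eqref{hdec} and proves \eqref{rise}.

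\textit{Step 3: the shape of $v_i'$.} Let $t_i=\inf\{x\ge0:\Gamma_i(x)\le0\}$. If $0\notin\cC_i$, then $v_i(0)=-P$, so $\Theta_i(0)\le0\le H_i(0,v_i'(0))$ and $t_i=0$. If $0\in\cC_i$, then $v_i'(0)\ge\beta_i$ and $v_i'$ is nondecreasing up to $t_i$. In this case $t_i<\infty$ and $v_i'\ge\beta_i$ on $[0,t_i]$.

By \eqref{rise}, $\Gamma_i\le0$ on $(t_i,\infty)\cap\{v_i'>k\}$. Lemma \ref{local}(iii) then shows that $\max(v_i',k)$ is nonincreasing on $[t_i,\infty)$. In both cases it follows that $\{v_i'>k\}=[0,a_i)$ for some $a_i\ge0$, and that $\{v_i'\ge\beta_i\}$ is either empty or an interval $[0,S_i]$ with $S_i<a_i$.

\textit{Step 4: the band form.} The function $w_i(x)=v_i(x)-kx$ increases up to $a_i$. After $a_i$ it is nonincreasing and at least $w_i(a_i)-K_i$. Therefore
\[
\cD_i=\{x\ge a_i:w_i(x)=w_i(a_i)-K_i\}=[b_i,\infty)
\]
for some $b_i>a_i$, and \eqref{B2} holds.

If $\{v_i'\ge\beta_i\}$ is empty, so is $\cC_i$. Otherwise $v_i(x)-\beta_ix$ is decreasing after $S_i$, while on $[0,S_i]$ it is nondecreasing and at least $v_i(S_i)-\beta_iS_i-F_i$. So $\cC_i$ is either empty or an interval $[0,s_i]$ with $s_i<S_i$, on which \eqref{B3} holds. Put $\cR=\{i:\cC_i\ne\emptyset\}$, and $s_i=0$ for $i\notin\cR$. Then \eqref{B1} and \eqref{B4} hold as well. Finally, if $s_1$ and $s_2$ were both positive, $h$ would equal $\max(\beta_1,\beta_2)$ near $0$, contrary to \eqref{hdec}. \done

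\subsection*{A.2 \ Proofs for Section \ref{sec4}}
\noindent{\bf Proof of Theorems \ref{main1} and \ref{main2}}\ 
Let $v^\eps$ be the solutions from Lemma \ref{exist}. By Theorem \ref{auxN} or Theorem \ref{aux2} they have band form, with all levels in $[0,L]$. Choose a sequence $\eps\downarrow0$ along which $\cR$ is constant, the levels converge, and $v^\eps$ converges in $C^1[0,L]$. All the functions have slope $k$ beyond $L$. Hence the limit $v$ is a supersolution for the original data and satisfies \eqref{B1}--\eqref{B4}.

We check that the limiting levels meet Definition \ref{banddef}. The weak inequalities between them persist, and $S_i\ne a_i$ by \eqref{B4}. If $K_i>0$, then \eqref{B2} at $b_i$ forces $a_i<b_i$. Likewise $s_i<S_i$ if $i\in\cR$ and $F_i>0$.

If $K_i=0$, then $v_i'\ge k$, and \eqref{B2} forces $v_i'=k$ on $[a_i,\infty)$. We then replace $b_i$ by $a_i$. If $i\in\cR$ and $F_i=0$, then $v_i'\le\beta_i$, and \eqref{B3} and \eqref{B4} force $v_i'=\beta_i$ on $[0,S_i]$. We then replace $S_i$ by $s_i$. Both replacements preserve \eqref{B1}--\eqref{B4}. By Lemma \ref{verif}, $v=V$ and the band strategy is optimal.

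Under Condition 2, the equalities $s_i=0$ and the inequalities \eqref{Kconc} pass to the limit. This proves Theorem \ref{main1}. With two regimes, Theorem \ref{main2}(i) follows in the limit from Theorem \ref{aux2} and Lemma \ref{noearly}. Also $V_i'\ge k$ on $[0,a_i)$ and $V_i'\le k$ on $[a_i,\infty)$. So $\bar l\,I\{x\ge a_i\}$ maximizes $l(k-V_i'(x))$, which gives (ii). Part (iii) was arranged above. \done

\pf{Corollary \ref{crit}}
Take the levels of Theorem \ref{main1}. Since all $s_i$ are zero, removing from $\cR$ the regimes with $V_i(0)=-P$ preserves the band form. So we may take $\cR=\{i:V_i(0)>-P\}$. The number $V_i(0)$ is nonincreasing in $F$. If $i\in\cR$, then \eqref{B3} and \eqref{bound} give $-P<V_i(0)\le A-F$. Thus $F_i^*=\sup(\{0\}\cup\{F:V_i(0)>-P\})$ is finite and has the stated property. \done

\pf{Theorem \ref{main3}}
In a Brownian model, $0\le V_i(x)\le x+A$, where $A$ is the largest drift. If $F_i>A$, an optimal band strategy must have $i\notin\cR$, since otherwise $V_i(0)\le A-F_i<0$. Merging a dividend with the initial transaction of any strategy shows that
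\begin{equation}\label{merge}
V_i(y)-y\ge V_i(x)-x-K_i\quad\mbox{for }x<y .
\end{equation}

Let $g_0$ be the value function of the one-regime model with $\mu=\sigma=1$, $K=0$ and $F>1$. It equals the value without financing. By Theorem \ref{main1} it is a concave supersolution with $g_0(0)=0$ and $g_0'\ge1$. The identity function is not a supersolution, so $g_0'(0)=1+\gamma$ with $\gamma>0$. By scaling, the model with $\mu=\sigma=n$, $K=0$ and $F>n$ has the value $ng_0(x/n)$.

\textit{Slow regimes.} Call a regime $i$ slow if its drift is $0$, its volatility is a small parameter $\nu$, $q_i>0$, and the chain cannot return to $i$ after leaving it. Put $\rho=1+q_i$ and
\[
g(x)=\frac1\rho\sum_{j\ne i}q_{ij}V_j(x),\qquad\phi(x)=g(x)-x .
\]
These functions do not depend on $\nu$. In our examples at most two regimes can follow $i$. So the functions are continuous, and optimal strategies exist after the switch, by Theorems \ref{main1} and \ref{main2}.

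As $\nu\to0$, the probability that the uncontrolled surplus leaves a given neighbourhood of $x>0$ before the switch tends to $0$. The strategy that waits for the switch and then acts optimally therefore gives
\begin{equation}\label{F1}
\liminf_{\nu\to0}V_i(x)\ge g(x)\quad\mbox{for }x>0 .
\end{equation}
If optimal band strategies exist along a sequence $\nu\to0$, the same observation and the strong Markov property give
\begin{equation}\label{F2}
V_i(x)\to g(x)\quad\mbox{whenever a fixed neighbourhood of $x$ stays inside }(s_i,b_i).
\end{equation}

\textit{A criterion.} Suppose that $i$ is slow, that $F_i>A$, and that there are $0\le x<y<z$ with
\begin{equation}\label{criterion}
\phi(y)<\phi(x)-K_i,\qquad\phi(z)>\max_{[0,y]}\phi-K_i .
\end{equation}
We claim that no band strategy is optimal when $\nu$ is small. By continuity we may assume that $x>0$, and that the second inequality holds with $[0,y']$ in place of $[0,y]$ for some $y'\in(y,z)$. Suppose optimal band strategies exist along a sequence $\nu\to0$. They have $i\notin\cR$.

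If $b_i\ge y'$ along a subsequence, then \eqref{F1} at $x$ and \eqref{F2} at $y$ contradict \eqref{merge}. So eventually $b_i<y'$, and $V_i(z)-z=V_i(a_i)-a_i-K_i$. Run the band strategy from $a_i$ with the regime held at $i$. Integrating out the exponential switching time and dropping the fixed costs gives the first relation below. It\^o's formula for $e^{-\rho t}X_t$ gives the second:
\begin{align*}
V_i(a_i)&\le\E\Big[\int_{[0,T]}e^{-\rho t}\dif D_t+\int_0^T\rho e^{-\rho t}g(X_t)\dif t\Big],\\
a_i&=\E\Big[\int_{[0,T]}e^{-\rho t}\dif D_t+\int_0^T\rho e^{-\rho t}X_t\dif t\Big].
\end{align*}
Since $X_t\in[0,y']$ and $\phi(0)\ge0$, subtraction yields $V_i(a_i)-a_i\le\max_{[0,y']}\phi$. Hence
\[
V_i(z)-z\le\max_{[0,y']}\phi-K_i<\phi(z).
\]
This contradicts \eqref{F1} and proves the claim.

\medskip
(i) Label the regimes $2$ and $3$, let $K_2=K_3=0$, and fix $\beta\in(1,1+\gamma)$. Regime $3$ is absorbing, with $\mu=\sigma=1$ and $F_3=2$, so $V_3=g_0$. Regime $2$ is slow, with $q_{23}$ so large that $g=q_{23}g_0/(1+q_{23})$ satisfies $g'(0)>\beta$. Choose $0<x<y$ with $g'>\beta$ on $[0,y]$, and choose
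\[
0<F_2<g(y)-g(x)-\beta(y-x).
\]
Take the levels of Theorem \ref{main2}. We first show that $b_2>y$. On $[b_2,\infty)$ the function $V_2$ has slope $1$, and the supersolution inequality reads $V_2\ge g$. If $b_2=0$, then $V_2(b_2)=0=g(b_2)$. If $b_2>0$, then $\frac12\nu^2V_2''=\rho(V_2-g)$ just to the left of $b_2$. The inequality $V_2(b_2)>g(b_2)$ would give $V_2'<1$ there, contrary to \eqref{merge}. So $V_2(b_2)=g(b_2)$ in both cases. Hence $g'(b_2)\le1$, and so $b_2>y$.

If $s_2=0$ along a sequence $\nu\to0$, then \eqref{F2} at $x$ and \eqref{F1} at $y$ contradict the inequality $V_2(x)\ge V_2(y)-\beta(y-x)-F_2$. Therefore $s_2>0$ for all small $\nu$.

\medskip
(ii) Fix a model from (i) with $s_2>0$. Add a slow regime $1$ that leads only to regime $2$, with $K_1=0$ and $F_1=2$. Choose $q_{12}$ so that $\alpha=q_{12}/(1+q_{12})$ satisfies
\[
\alpha\beta<1<\alpha(\beta+F_2/S_2).
\]
For regime $1$ we have $\phi(x)=\alpha V_2(x)-x$. By \eqref{B3}, $\phi$ is strictly decreasing on $[0,s_2]$, and $\phi(S_2)-\phi(0)=\alpha(\beta S_2+F_2)-S_2>0$. So \eqref{criterion} holds at the points $0<s_2<S_2$, and no band strategy is optimal when the volatility of regime $1$ is small.

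\medskip
(iii) Let $n\ge1$, $\beta=2$, and $F_i=n+1$ for all $i$. Regimes $2$ and $3$ are absorbing. Regime $2$ has $\mu=\sigma=1$ and $K_2=1$. Regime $3$ has $\mu=\sigma=n$ and $K_3=0$. The function $w(x)=V_2(x)-x$ does not depend on $n$, since no financing is used. By Theorem \ref{main1} there are $a<b$ such that $w$ is maximal at $a$ and equals $w(a)-1$ on $[b,\infty)$. Fix $0<\eta<(1-\theta)/(b-a)$, and let regime $1$ be slow with
\[
q_{12}=1,\qquad q_{13}=\frac{1+\eta}{\gamma},\qquad K_1=\frac{\theta}{1+q_1}.
\]
Then \eqref{cF} holds in all regimes, \eqref{cK} holds in regimes $2$ and $3$, and $(\delta_1+q_1)K_1=\theta\sum_{j\ne1}q_{1j}K_j$. As $n\to\infty$, locally uniformly in $x$,
\[
\rho\,\phi(x)=w(x)+q_{13}\big(ng_0(x/n)-x\big)-x\ \longrightarrow\ f(x):=w(x)+\eta x .
\]
We have $f(a)-f(b)=1-\eta(b-a)>\theta$ and $f(b+1/\eta)=w(a)+\eta b\ge\max_{[0,b]}f$. Since $\rho K_1=\theta>0$, criterion \eqref{criterion} holds at the points $a<b<b+1/\eta$ for large $n$. Fix such an $n$ and then take $\nu$ small. \done

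\end{document}
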